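# A Short Proof That Frequent Closed Attribute Trees Can Be Mined with Polynomial Delay and Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attribute tree is a rooted labeled tree in which siblings have distinct labels. The main theorem of Arimura and Uno (ILP 2005) states that the frequent closed trees of a database of attribute trees can be listed in $O(bm^2n)$ amortized time per tree and $O(n)$ space. Here $n$ is the size of the database, $b$ is its maximum branching, and $m$ is the size of the tree found. In this paper, we give a short, self-contained proof. It rests on one formula, which obtains the next closed tree from the *minimum of a family of truncated closures*. The resulting algorithm is a single loop with no parent function, canonicity test, or recursion stack, and it meets the time bound in the worst case for every output. The bounds are for a word RAM with integer labels of $O(\log n)$ bits.

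**Keywords:** closed pattern mining, attribute tree, lectic order, truncated closure, polynomial delay, linear space.

## 1 Introduction

Frequent closed tree mining asks for the tree patterns that occur often in a database and cannot be enlarged without changing their set of occurrences. There may be exponentially many of them. One therefore wants an algorithm that spends little time on each pattern and does not store the patterns already found.

Arimura and Uno [2, Theorem 6] solved this problem for attribute trees, with $O(bm^2n)$ amortized time per tree and $O(n)$ space. Their proof assigns a core index and a parent to each closed tree and shows that the parents form a spanning tree. It then proves that prefix-preserving closure expansion inverts the parent function. Linear space is obtained by storing differences of occurrence lists along the recursion stack.

In this paper, we prove the theorem without these constructions. We order the closed trees linearly and compute each from its predecessor $T$, using two observations.

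1. The next closed tree is the least of certain closures derived from $T$. If $T$ has $m$ nodes, then only the first $m+1$ nodes of each closure are needed to identify it.
2. The candidates that add a leaf at a fixed node of $T$ have at most $n$ occurrences altogether.

A truncated closure costs $O(bm)$ per occurrence, and there are $m+1$ places to add a leaf. This gives $O(bm^2n)$ time for every output, with no amortization. We work on a word RAM with integer labels of $O(\log n)$ bits. No result of [2], and no general theorem on listing closed sets, is used.

**Related Works:** Our order and our candidates come from Ganter's NextClosure algorithm [5], which is the closest earlier method. NextClosure selects a candidate by a *canonicity test*, checking that the closure has added no element before the new one. Without truncation, our Theorem 1 would be a restatement of Ganter's theorem that is implicit in its usual proof; see Borchmann [4, Lemma 6 and Theorem 7]. Boley *et al.* [3] gave a simple divide-and-conquer algorithm for closed sets of strongly accessible set systems, which tests each closure against a set of excluded elements. The general bounds for these two methods do not give the theorem of [2], as Section 4.1 explains.

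Address sets and the closure operation are taken from [2]. Distributing occurrences into buckets is the *occurrence deliver* technique of Uno *et al.* [7]. Andrews [1] uses partial closures to speed up the canonicity test, and Johnson *et al.* [6] list maximal independent sets by repeatedly taking the least of a stored family of candidates. What we add is the truncation by size, which makes every candidate cheap enough for the test to be dropped, and the resulting direct analysis for trees.

**Organization of This Paper:** Section 2 defines the problem. Section 3 describes closed trees as intersections of sets of words. Section 4 proves the successor formula and then the main theorem. Section 5 concludes.

## 2 Preliminaries

In this section, we recall the setting of [2] and fix the model of computation.

### 2.1 Attribute Trees and Matching

An *attribute tree*, or simply a *tree*, is a finite rooted tree with integer node labels in which no two siblings have the same label. Isomorphic trees are identified. The *size* of a tree is its number of nodes.

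A *matching* from $S$ to $T$ is an injective, label-preserving map $\varphi$ on nodes such that $u$ is the parent of $u'$ iff $\varphi(u)$ is the parent of $\varphi(u')$. We write $S\sqsubseteq T$ if a matching exists. The *empty tree* $\bot$ satisfies $\bot\sqsubseteq T$ for all $T$.

### 2.2 Databases and Closed Patterns

A *database* $\mathcal D$ is a disjoint union of trees. Let $V$ be its node set, let $n=|V|$, and let $b$ be the largest number of children of a node. A tree $T$ *occurs at* $v\in V$ if some matching of $T$ into $\mathcal D$ sends its root to $v$. We write $Occ(T)$ for the set of these nodes and put $Occ(\bot)=V$.

Fix a threshold $1\le\sigma\le n$; for $\sigma>n$ there is nothing to list. A tree $T$ is *frequent* if $|Occ(T)|\ge\sigma$.

**Definition 1 (Closed trees).** *A frequent tree $T$ is* closed *if no tree $T'$ satisfies $T\sqsubseteq T'$, $T'\not\sqsubseteq T$, and $Occ(T')=Occ(T)$.*

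The problem is to list the set $\mathcal C_\sigma$ of frequent closed trees without repetition.

The labels in [2] are integers, but no machine model is named there. We use a word RAM with labels of $O(\log n)$ bits and count space in words. An initial radix sort, in $O(n)$ time and space, lets us assume that the labels lie in $\{1,\dots,n\}$. Labels that can only be compared would require one $O(n\log n)$ sort instead. Trees are stored with parent pointers and child lists, and the child lists of patterns are sorted by label. Inside $O(\cdot)$, the branching $b$ and a tree size $m$ are taken to be at least 1.

## 3 Characterization of Closed Trees

In this section, we translate the definitions into statements about sets of words.

### 3.1 Address Sets

The *address* of a node is the word of labels on the path from the root to that node, both ends included. Since siblings have distinct labels, a node is determined by its address. We identify a tree with the set consisting of its addresses and the empty word $\varepsilon$. Thus a tree of size $m$ has $m+1$ elements, and $\bot=\{\varepsilon\}$. We picture $\varepsilon$ as an auxiliary node whose only child is the root.

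Every nonempty prefix-closed subset of a tree is a tree. We order words lexicographically by $<$, with a word preceding its proper extensions. Within a tree, this is preorder.

For $v\in V$, let $L(v)$ be the tree formed by $v$ and its descendants. A matching that sends root to root preserves addresses. Conversely, an inclusion of address sets defines such a matching. Hence
$$Occ(S)=\{\,v\in V \mid S\subseteq L(v)\,\}.$$
We use this equation to define occurrences and frequency for every set $S$ of words.

### 3.2 The Closure Operation

The *closure* of a frequent set $S$ of words is
$$Clo(S)=\bigcap_{v\in Occ(S)}L(v).$$

**Lemma 1.** *Let $S$ be a frequent set of words.*

1. *$Clo(S)$ is a tree that contains $S$ and has the same occurrences as $S$.*
2. *If $R\subseteq S$, then $R$ is frequent and $Clo(R)\subseteq Clo(S)$.*
3. *A frequent tree $T$ is closed iff $T=Clo(T)$. In particular, $Clo(S)\in\mathcal C_\sigma$.*

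*Proof:* (1) The intersection contains $\varepsilon$, is prefix-closed, and lies in some $L(v)$, so it is a tree. It contains $S$, so it occurs only where $S$ does. It occurs wherever $S$ does by definition.

(2) This follows from $Occ(R)\supseteq Occ(S)$.

(3) If $T\ne Clo(T)$, then $T'=Clo(T)$ shows that $T$ is not closed. If $T=Clo(T)$, then every tree $T'$ with the same occurrences satisfies $T'\subseteq Clo(T')=Clo(T)=T$. Thus $T'\sqsubseteq T$, and $T$ is closed. Finally, (1) gives $Clo(Clo(S))=Clo(S)$. □

## 4 Polynomial-Delay Algorithm for Closed Trees

In this section, we show how to pass from one closed tree to the next, and we bound the cost of this step.

### 4.1 Possible Approaches

By Lemma 1, one could regard words as items and apply a general algorithm for closed sets [3,5,7]. This gives polynomial time per tree, but it does not give the required bounds. A path with $n$ distinct labels already produces $n(n+1)/2$ items. The delay and space bounds of [3], for instance, grow with the number of items.

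A second obstacle is that a small tree may have candidates with very large closures. Computing those closures in full has a cost that is not controlled by $m$. We avoid both obstacles by leaving the words implicit in $\mathcal D$ and cutting every candidate closure at the same size.

### 4.2 The Successor Formula

For distinct finite sets $S,S'$ of words, write $S\prec S'$ if the least word of their symmetric difference belongs to $S'$. This is the *lectic order* [5]. Let $S[k]$ consist of the $k$ least words of $S$, or of all of $S$ if it has fewer. If $S$ is a tree and $k\ge1$, then $S[k]$ is a tree.

Write each set as an increasing list padded with $\infty$. Then $\prec$ is the reverse of the dictionary order on these lists. So it is a total order, and cutting two lists after $k$ entries cannot reverse their comparison. Also, a proper subset precedes its superset by definition. Thus
$$S\subseteq S'\ \Longrightarrow\ S\preceq S'\ \Longrightarrow\ S[k]\preceq S'[k].\tag{1}$$

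A word $\beta$ is *open* for a tree $T$ if $\beta\notin T$ and $\beta=\alpha a$ for some $\alpha\in T$ and some label $a$. For such a word, put
$$T_\beta=\{\,\gamma\in T\mid \gamma<\beta\,\}\cup\{\beta\}.$$

**Definition 2 (Truncated closures).** *For a tree $T$ of size $m$, let*
$$K(T)=\{\,Clo(T_\beta)[m+2]\ \mid\ \beta\text{ is open for }T\text{ and }T_\beta\text{ is frequent}\,\}.$$

**Theorem 1.** *Let $T\in\mathcal C_\sigma$. If $T$ is the last member of $\mathcal C_\sigma$ under $\prec$, then $K(T)$ is empty. Otherwise $K(T)$ is nonempty, and the member following $T$ is*
$$Clo\bigl(\min\nolimits_\prec K(T)\bigr).$$

*Proof:* For every $\beta$ in Definition 2 we have $T\prec T_\beta\subseteq Clo(T_\beta)$. So $Clo(T_\beta)$ is a member of $\mathcal C_\sigma$ later than $T$, which proves the first claim.

Now let $U$ be the member following $T$. Each $Clo(T_\beta)$ is at least $U$, so by (1) every member of $K(T)$ is at least $U[m+2]$.

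Let $\beta$ be the least word on which $T$ and $U$ differ. Then $\beta\in U\setminus T$, and in particular $\beta\neq\varepsilon$. The parent of $\beta$ lies in $U$ and precedes $\beta$, so it lies in $T$. Hence $\beta$ is open for $T$. Moreover, $T_\beta=\{\gamma\in U\mid\gamma\le\beta\}$ is an initial segment of $U$ with at most $m+2$ elements. Therefore $T_\beta\subseteq U[m+2]\subseteq U$. By Lemma 1, these sets are frequent and
$$T\prec Clo(T_\beta)\subseteq Clo(U[m+2])\subseteq U.$$
No member of $\mathcal C_\sigma$ lies strictly between $T$ and $U$, so both inclusions are equalities. Thus $U[m+2]$ belongs to $K(T)$, is its minimum, and has closure $U$. □

*Example 1.* Write $a(c_1,c_2,\dots)$ for a root labeled $a$ with leaves labeled $c_1,c_2,\dots$. Let $\mathcal D$ consist of $1$, $1(4)$, and $1(2,3,4)$, and let $\sigma=1$. For $T=1$, the frequent candidates are $1(2)$, $1(3)$, and $1(4)$. Their truncated closures are $1(2)$, $1(2)$, and $1(4)$. The least is $1(4)$, which is already closed. For $T=1(4)$ we get $K(T)=\{1(2,3)\}$, so the next closed tree is $1(2,3,4)$.

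### 4.3 Computing Truncated Closures

A prefix-closed set with $s$ elements can be tested for inclusion in $L(v)$ in $O(bs)$ time. We traverse the set and follow the same labels in $L(v)$, searching at most $b$ children at each step. We call this *tracing* the set at $v$. Intersections are computed in a similar way.

**Lemma 2.** *Let $P\subseteq V$ be nonempty, let $I=\bigcap_{v\in P}L(v)$, and let $k\ge1$. Given $P$ and $k$, the tree $I[k]$ can be computed in $O(bs|P|)$ time and $O(n)$ space, where $s$ is its number of elements.*

*Proof:* Traverse $I$ in preorder from $\varepsilon$, stopping when $k$ elements have been visited or the traversal ends. While at $\alpha$, keep for each $v\in P$ a pointer to the node $\alpha$ of $L(v)$.

A word $\alpha a$ lies in $I$ iff the label $a$ appears $|P|$ times among the children of these nodes. We count the appearances in an array indexed by labels. The array is allocated once and is cleared after each use by a second pass over the same children. Choose the least such label, or, after returning from a child, the least one exceeding that child's label. Move all pointers down along it. If there is none, move all pointers up, or stop if $\alpha=\varepsilon$.

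There are at most $2s$ steps, each costing $O(b|P|)$. The pointers, the array, and the result take $O(n)$ space. □

**Lemma 3.** *Given $T\in\mathcal C_\sigma$ of size $m$, we can find $\min_\prec K(T)$, or report that $K(T)$ is empty, in $O(bm^2n)$ time and $O(n)$ space.*

*Proof:* We process the $m+1$ words $\alpha\in T$ one at a time, reusing the workspace and keeping only the least truncated closure seen so far. It suffices to handle all open words $\alpha a$, for a fixed $\alpha$, in $O(bmn)$ time and $O(n)$ space.

Start with an empty bucket $P_a$ for each label $a$. For every $v\in V$, look for the node $\alpha$ of $L(v)$, in $O(bm)$ time. If it exists, examine each of its children $w$. With $a$ the label of $w$, put $v$ into $P_a$ if
$$\alpha a\notin T\quad\text{and}\quad T_{\alpha a}\subseteq L(v).$$
An examination costs $O(bm)$: copy $T$, attach the leaf $\alpha a$ if it is new, discard the later nodes in preorder, and trace the result at $v$. Since $T_{\alpha a}$ contains $\alpha a$, none of its occurrences is missed. So at the end $P_a=Occ(T_{\alpha a})$ for every open word $\alpha a$, and the other buckets are empty.

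Each $w\in V$ is examined at most once, because $v$ must be the node exactly $|\alpha|$ levels above $w$. This includes the case $\alpha=\varepsilon$, where $v=w$. Hence the buckets are filled in $O(bmn)$ time, and
$$\sum_a|P_a|\le n.\tag{2}$$

For each bucket with $|P_a|\ge\sigma$, Lemma 2 gives $Clo(T_{\alpha a})[m+2]$ in $O(bm|P_a|)$ time. We compare it with the current minimum in $O(m)$ time by traversing both trees in preorder up to their first difference. By (2), the total time is $O(bmn)$ and the buckets fit in $O(n)$ space. We also hold a constant number of trees, each of size $O(m)$, and $m\le n$ because $T$ occurs in $\mathcal D$. □

*Remark 1.* Inequality (2) replaces the estimate, in the proof of [2, Theorem 6], that a closed tree has at most $bm$ prefix-preserving expansions. That estimate can fail. For the database $1(2),1(3),\dots,1(k+1)$ with $k\geq 2$ and $\sigma=1$, the one-node tree $1$ has $k$ such expansions, although $b=m=1$.

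### 4.4 Algorithm

Fig. 1 iterates the formula of Theorem 1. The tree $T$ is output at the end of its round, so the work preceding each output is bounded in terms of that output's own size.

```
   Algorithm NEXTATT(D, σ)
1    H := ⊥
2    repeat
3        T := Clo(H)
4        H := min K(T), or "none" if K(T) is empty
5        output T
6    until H = "none"
```

**Fig. 1.** Listing frequent closed attribute trees by truncated closures.

**Theorem 2.** *Let $\mathcal D$ be a database of attribute trees with $n$ nodes, maximum branching $b$, and integer labels of $O(\log n)$ bits, and let $1\le\sigma\le n$. On a word RAM,* NEXTATT *outputs every frequent closed tree exactly once, and nothing else, using $O(n)$ space. Each tree of size $m$ is output within $O(bm^2n)$ time of the previous output, or of the start if it is the first. The algorithm halts $O(1)$ steps after its last output.*

*Proof:* The set $\mathcal C_\sigma$ is finite, since each member is a subset of some $L(v)$. By Lemma 1, $Clo(\bot)$ belongs to $\mathcal C_\sigma$ and is contained in every member. So it is the first member under $\prec$. By Theorem 1, the loop then visits all members in increasing order and stops at the last.

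Consider the round that outputs a tree $T$ of size $m$. In line 3 we have $H\subseteq T$, so tracing $H$ at every node gives $Occ(H)$ in $O(bmn)$ time. Lemma 2 with $P=Occ(H)$ and $k=n+1$ then gives $T$ in $O(bmn)$ time. Line 4 takes $O(bm^2n)$ time by Lemma 3, and line 5 takes $O(m)$. Each step uses $O(n)$ space, and $H$ is the only pattern carried into the next round. □

Summing over the outputs gives the amortized statement of [2, Theorem 6].

**Corollary 3.** *Under the assumptions of Theorem 2, all frequent closed attribute trees can be listed without duplicates in $O(bm^2n)$ amortized time per tree of size $m$, hence in output-polynomial time, using $O(n)$ space.*

## 5 Conclusion

In this paper, we reproved the theorem of Arimura and Uno, with its amortized time bound strengthened to a bound on each delay. Correctness comes from one chain of inclusions in Theorem 1. The time bound comes from the fact that a node has at most one ancestor at a given distance. The space is linear because the algorithm remembers only one tree between rounds.

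The argument uses distinct sibling labels to turn matching into set inclusion. We do not address trees with repeated sibling labels, nor the practical speed of the algorithm.
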